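# A Short Convergence Proof of the Relaxed Cutting Plane Method for Quadratic Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the finite termination theorem of Fang, Lin and Wu for a cutting plane method with inexact subproblems, inexact cuts and constraint dropping. We assume that the iterates are bounded and that the duality gaps of the subproblems tend to zero. The second condition is tacit in the original proof and cannot be omitted. For a positive definite objective, termination follows from weak duality and one explicit dual feasible point, without the original assumption on the multipliers. For a positive semidefinite objective under uniform nondegeneracy, one pivot shows that the number of iterations is finite, although an iteration may stall if the preceding gap is large.

## 1 Introduction

We study the problem

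$$
(QSIP)\qquad \min\ F(\mathbf x)=\mathbf c^T\mathbf x+\tfrac12\mathbf x^TQ\mathbf x
\quad\text{s.t.}\quad \phi(\mathbf x,t)=\mathbf f(t)^T\mathbf x-g(t)\ge0\ \ (t\in T),\quad \mathbf x\ge0 .
$$

Here $Q$ is symmetric and positive semidefinite, $T$ is a compact metric space, and $\mathbf f:T\to R^n$ and $g:T\to R$ are continuous. Keeping only the constraints indexed by a finite set $S\subset T$ gives a quadratic program $(QP_S)$. Its dual [2] is

$$
(DQP_S)\qquad
\begin{aligned}
\max\quad & G(\mathbf x,\mu)=\sum_t\mu(t)g(t)-\tfrac12\mathbf x^TQ\mathbf x\\
\text{s.t.}\quad & \mathbf r(\mathbf x,\mu)=\mathbf c+Q\mathbf x-\sum_t\mu(t)\mathbf f(t)\ge0,
\end{aligned}
$$

where $\mathbf x$ is free and the weights $\mu(t)\ge0$ vanish outside $S$.

Fang, Lin and Wu [4] proposed a cutting plane method for $(QSIP)$ with three relaxations:

(i) Each subproblem is solved only up to a duality gap.

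(ii) Any constraint violated by more than a fixed $\delta>0$ may serve as the cut.

(iii) Constraints with zero multiplier are dropped.

Their main result, [4, Theorem 2.2], is finite termination for positive definite $Q$. Its proof derives an identity between consecutive iterates, extracts convergent subsequences of the iterates, steps and cuts, and shows that the limiting step is zero. It then reaches a contradiction through complementary slackness and an assumed lower bound on the new multipliers. A semidefinite version, [4, Theorem 2.3], is stated with the proof omitted, by analogy with the linear case [11].

Convergence with constraint dropping goes back to Topkis [9] and to Eaves and Zangwill [3]. Zhang, Wu and López [12] proved finite termination of an exchange method for convex problems. Schmid and Poursanidis [8] allow inexact subproblems and any strictly convex objective. They use a different dropping rule, summable errors and a subsequence argument.

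The work closest to ours is that of Oustry and Cerulli [7], which extends [1]. They bound the progress of an iteration by increasing the multiplier of the new cut [7, Eq. (5)]. This is the coordinate step of Hildreth [5], which Tsochantaridis et al. [10] also used to count cuts. The analysis in [7] covers strongly convex objectives on a compact domain. It requires exactly solved subproblems and a Slater point, and it rests on strong duality and the Lipschitz gradient of the dual function.

We borrow this step. Our observation is that in $(DQP_S)$ it can be written down explicitly from any feasible pair, optimal or not. The theorem then follows from weak duality alone, with no subsequences, no complementary slackness, and no estimate of the distance between iterates. For singular $Q$ the step is replaced by a pivot, as in the dual simplex method [6].

Section 2 gives both proofs, for bounded iterates and gaps tending to zero. Section 3 treats infeasible subproblem solutions when $Q$ is positive definite. Section 4 shows that two provisos absent from the statements in [4] are needed, and Section 5 concludes.

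## 2 The Scheme and a Short Convergence Proof

Fix $\delta>0$ and $0<\epsilon<1$. As in [4], every subproblem and its dual are assumed solvable. We write $\phi_k(t)=\phi(\mathbf x^k,t)$, and $\mathbf 1_t$ denotes the unit weight at $t$.

**The Scheme of Fang, Lin and Wu**

Step 0: Choose a one-point set $T_1\subset T$ and $\Delta_1>0$. Put $k=1$.

Step 1: Compute $\mathbf x^k$ feasible for $(QP_{T_k})$ and $\mu_k$ such that $(\mathbf x^k,\mu_k)$ is feasible for $(DQP_{T_k})$. With $v_k=G(\mathbf x^k,\mu_k)$, the gap $\Delta_k'=F(\mathbf x^k)-v_k$ must be less than $\Delta_k$.

Step 2: Put $E_k=\{t:\mu_k(t)>0\}$.

Step 3: Look for $t_k\in T$ with $\phi_k(t_k)<-\delta$.

- If there is none and $\Delta_k<\delta$, stop.
- If there is one, and $k=1$ or $v_k\ge v_{k-1}$, put $T_{k+1}=E_k\cup\{t_k\}$ and go to Step 4.
- Otherwise multiply $\Delta_k$ by $1-\epsilon$ and return to Step 1.

Step 4: Choose $\Delta_{k+1}>0$, increase $k$ by one, and return to Step 1.

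An *iteration* is a value of $k$, and a *pass* is one execution of Step 1. Once an iteration is complete, its symbols refer to its last pass. We use two assumptions, which matter only if there are infinitely many iterations.

(A0) $\Delta_k'\to0$.

(A1) The sequence $\{\mathbf x^k\}$ is bounded.

Assumption (A1) is that of [4]. No rule for $\Delta_{k+1}$ is given there, but the proof uses (A0) to conclude that the limiting step is zero, and again to obtain its Eq. (23). Example 4.1 shows that (A0) cannot be omitted. It holds, for instance, if Step 4 takes $\Delta_{k+1}=(1-\epsilon)\Delta_k$.

For completeness we verify the textbook duality inequality.

**Lemma 2.1 (Weak duality)** *For all $\mathbf z,\mathbf x$ and all finitely supported $\mu$,*

$$
F(\mathbf z)-G(\mathbf x,\mu)\ \ge\ \sum_t\mu(t)\phi(\mathbf z,t)+\mathbf r(\mathbf x,\mu)^T\mathbf z. \tag{1}
$$

*In particular, $F(\mathbf z)\ge G(\mathbf x,\mu)$ if $\mathbf z$ is feasible for $(QP_S)$ and $(\mathbf x,\mu)$ is feasible for $(DQP_S)$.*

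**Proof**: The left side of (1) minus the right side is $\frac12(\mathbf z-\mathbf x)^TQ(\mathbf z-\mathbf x)\ge0$. For feasible points, every term on the right is nonnegative. ∎

We come to the main theorem.

**Theorem 2.2** *Let $Q$ be positive definite, and assume (A0) and (A1). Then the scheme stops after finitely many passes in total.*

**Proof**: Choose $K>0$ with $\mathbf f(t)^TQ^{-1}\mathbf f(t)\le K$ on $T$, and put $\theta=\delta/K$ and $\eta=\delta^2/(2K)$. When the cut $t=t_k$ is added, let

$$
\hat{\mathbf x}=\mathbf x^k+\theta Q^{-1}\mathbf f(t),\qquad \hat\mu=\mu_k+\theta\mathbf 1_t. \tag{2}
$$

The two changes cancel in $\mathbf r$, and $\hat\mu$ is supported on $E_k\cup\{t\}=T_{k+1}$. So $(\hat{\mathbf x},\hat\mu)$ is feasible for $(DQP_{T_{k+1}})$. Its value is

$$
G(\hat{\mathbf x},\hat\mu)=v_k-\theta\phi_k(t)-\tfrac12\theta^2\,\mathbf f(t)^TQ^{-1}\mathbf f(t), \tag{3}
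$$

which exceeds $v_k+\theta\delta-\frac12\theta^2K=v_k+\eta$. By weak duality, every pass of iteration $k+1$ satisfies

$$
v_{k+1}+\Delta_{k+1}'=F(\mathbf x^{k+1})>v_k+\eta. \tag{4}
$$

With infinitely many iterations, (4) and (A0) would give $v_k\to\infty$, whereas $v_k\le F(\mathbf x^k)$ is bounded above by (A1). Each iteration is also finite: once its tolerance is below $\min(\delta,\eta)$, (4) ensures the comparison of dual values in Step 3, so the scheme stops or adds a cut. ∎

In (2), the weight given to the cut is offset by moving $\mathbf x$. When $Q$ is singular, we offset it by changing the old weights. Let $B_k=\{j:x_j^k>0\}$.

**Theorem 2.3** *Let $Q$ be positive semidefinite, and assume (A0) and (A1). Suppose there is $\bar\delta>0$ such that, in every iteration that adds a cut,*

*(A2′) $\mu_k(s)\ge\bar\delta$ for all $s\in E_k$,*

*(A3) $r_j(\mathbf x^k,\mu_k)>\bar\delta$ for all $j\notin B_k$,*

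*(A4) for some $S_k\subset E_k$ with $|S_k|=|B_k|$, the matrix $D_k=(f_j(s))_{j\in B_k,\,s\in S_k}$ satisfies $|\det D_k|>\bar\delta$ (an empty determinant is $1$).*

*Then the number of iterations is finite. Moreover, let $L\ge1$ bound the Euclidean norm of $\mathbf f$ on $T$, and put $\eta=\delta\bar\delta^2/L^n$. The first iteration has finitely many passes, and so does iteration $k+1$ whenever $\Delta_k'<\eta$.*

**Proof**: Let $t=t_k$ be the added cut. The vectors $\mathbf f(s)$, $s\in S_k$, and the unit vectors $\mathbf e_j$, $j\notin B_k$, form a matrix with determinant $\pm\det D_k$. Hence

$$
\mathbf f(t)=\sum_{s\in S_k}\lambda_s\mathbf f(s)+\boldsymbol\rho,\qquad \rho_j=0\ \text{ for } j\in B_k. \tag{5}
$$

By Cramer's rule and Hadamard's inequality, all $|\lambda_s|$ and $|\rho_j|$ are at most $L^n/\bar\delta$. Put $\theta=\bar\delta^2/L^n$, so that $\theta|\lambda_s|\le\bar\delta$ and $\theta|\rho_j|\le\bar\delta$, and let

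$$
\hat\mu=\mu_k+\theta\mathbf 1_t-\theta\sum_{s\in S_k}\lambda_s\mathbf 1_s .
$$

Then $\hat\mu\ge0$ by (A2′), and $\mathbf r(\mathbf x^k,\hat\mu)=\mathbf r(\mathbf x^k,\mu_k)-\theta\boldsymbol\rho\ge0$ by (A3). So $(\mathbf x^k,\hat\mu)$ is feasible for $(DQP_{T_{k+1}})$. Since $\boldsymbol\rho^T\mathbf x^k=0$, Eq. (5) gives

$$
G(\mathbf x^k,\hat\mu)-v_k=-\theta\phi_k(t)+\sum_{s\in S_k}\theta\lambda_s\phi_k(s)
>\eta-\sum_{s\in E_k}\mu_k(s)\phi_k(s)\ge\eta-\Delta_k'.
$$

Here we used $\theta\lambda_s\ge-\mu_k(s)$ and $\phi_k(s)\ge0$, and then (1) with $\mathbf z=\mathbf x=\mathbf x^k$. By weak duality, every pass of iteration $k+1$ satisfies

$$
v_{k+1}>v_k+\eta-\Delta_k'-\Delta_{k+1}'. \tag{6}
$$

As before, infinitely many iterations would give $v_k\to\infty$, contrary to (A1). The first iteration ends once $\Delta_1<\delta$. If $\Delta_k'<\eta$, then by (6) iteration $k+1$ ends once $\Delta_{k+1}<\min(\delta,\eta-\Delta_k')$. ∎

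We add four comments.

(1) Theorem 2.2 of [4] also assumes

(A2) there is $\bar\delta>0$ with $\mu_{k+1}(t_k)\ge\bar\delta$ for all $k$,

and Theorem 2.3 of [4] also assumes $t_k\in E_{k+1}$. Neither condition was used above.

(2) The argument in [4] excludes infinitely many iterations and does not discuss repeated passes. Both theorems above give that conclusion, and Theorem 2.2 also excludes infinitely many passes. In Theorem 2.3 the scheme stops if all gaps are below $\eta$, or if the comparison $v_k\ge v_{k-1}$ is deleted from Step 3. Example 4.2 shows that some such proviso is needed.

(3) In Theorem 2.2, (A0) can be weakened to $\liminf\Delta_k'<\eta$. Indeed, in an infinite run $v_k$ is nondecreasing and bounded, so $v_{k+1}-v_k\to0$, and (4) forces $\liminf\Delta_k'\ge\eta$.

(4) If $(QSIP)$ is feasible with optimal value $V$, then $v_k\le V$ by weak duality, and (A1) is unnecessary. If also $Q$ is positive definite and every $\Delta_k\le\delta^2/(4K)$, then (4) bounds the number of iterations by $1+4K(V-v_1)/\delta^2$.

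## 3 Flexibility of the Proof

To accommodate infeasible interior-point solvers, [4, Section 3] relaxes Step 1. The iterates satisfy $\mathbf x^k\ge0$, $\mu_k\ge0$ and $0\le F(\mathbf x^k)-v_k<\Delta_k$, but the other constraints are replaced by four residual bounds. We need only two of these, Eqs. (27) and (28) of [4]. With $a^-=\max(-a,0)$, they state for large $k$ that

$$
\sum_{s\in E_k}\mu_k(s)\,\phi_{k+1}(s)^-<\Delta_k,\qquad
\sum_{j=1}^n r_j(\mathbf x^k,\mu_k)^-\,x_j^{k+1}<\Delta_k. \tag{7}
$$

These bounds do not require $\mathbf x^{k+1}$ to satisfy the newest cut, so we apply the step (2) twice.

**Theorem 3.1** *Let $Q$ be positive definite, and let Step 1 be relaxed as above. Assume (A1), (A2) and $\Delta_k\to0$. Then the number of iterations is finite.*

**Proof**: Suppose not. Form the pair (2) with $\theta=\delta/(2K)$ and an arbitrary $t\in T$. Apply (1) to this pair and $\mathbf z=\mathbf x^{k+1}$. By (3) and (7),

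$$
v_{k+1}-v_k\ge\theta\big(\phi_{k+1}(t)-\phi_k(t)\big)-\tfrac12\theta^2K-2\Delta_k-\Delta_{k+1}.
$$

Add this inequality for the indices $k$ and $k+1$, taking $t=t_k$ in both. We have $\phi_k(t_k)<-\delta$, while (A2) and (7) give $\phi_{k+2}(t_k)>-\Delta_{k+1}/\bar\delta$. Therefore

$$
v_{k+2}-v_k\ge\theta\delta-\theta^2K-o(1)=\frac{\delta^2}{4K}-o(1).
$$

Thus $v_k\to\infty$, which contradicts $v_k\le F(\mathbf x^k)$ and (A1). ∎

## 4 Two Examples

In both examples $\delta=\frac12$ and $T=\{1,2,3\}\times[0,1]$. The constraints depend only on the first coordinate, and we write $i$ for the point $(i,0)$.

**Example 4.1 (Assumption (A0) is needed).** Take $n=3$, $Q=I$, $\mathbf c=0$, and let constraint $i$ be $x_i\ge1$. Read indices modulo $3$. Start from $T_1=\{1\}$ and $\Delta_1=2$, and let Step 4 keep the tolerance unchanged. Step 1 may return

$$
\mathbf x^k=\mathbf e_{k-1}+\mathbf e_k,\qquad \mu_k=\mathbf 1_k .
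$$

Then $\mathbf r(\mathbf x^k,\mu_k)=\mathbf e_{k-1}\ge0$, $F(\mathbf x^k)=1$ and $v_k=0$. Constraint $k+1$ is violated by $1$, so $T_{k+1}=\{k,k+1\}$, and $\mathbf x^{k+1}$ is feasible for this set. The scheme cycles forever, although (A1) and (A2) hold.

**Example 4.2 (An iteration may stall when $Q$ is singular).** Take $n=2$, $Q=0$, $\mathbf c=(1,1)^T$, and the three constraints

$$
x_1\ge1,\qquad x_2-x_1\ge-1,\qquad x_2\ge1 .
$$

With $T_1=\{1\}$ and $\Delta_1=2$, Step 1 may return $\mathbf x^1=(2,0)^T$ and $\mu_1=\mathbf 1_1$. Then $v_1=1$, and constraint 2 may be added. Each pass of the second iteration may return

$$
\mathbf x^2=(1,0)^T,\qquad \mu_2=(\tfrac32-h)\mathbf 1_1+\tfrac12\mathbf 1_2,\qquad 0<h<\min(1,\Delta_2).
$$

This pair is feasible, with $\mathbf r=(h,\frac12)^T$ and gap $h$. Constraint 3 is violated by $1$, and $v_2=1-h<v_1$. So Step 3 neither stops nor adds a cut. Yet in every pass (A2′), (A3) and (A4) hold with $\bar\delta=\frac14$, and $t_1\in E_2$.

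## 5 Concluding Remarks

1. For positive definite $Q$, bounded iterates and gaps tending to zero, finite termination reduces to the dual feasible pair (2) and weak duality. Under the nondegeneracy assumptions of [4], the pivot (5) plays the same role for semidefinite $Q$.

2. For positive definite $Q$, the pair (2) is also a dual starting point for the next subproblem. If the solver in Section 2 always returns at least its dual value, then $v_{k+1}>v_k+\eta$ for any tolerances, and (A0) is not needed.

3. We have not revisited the error bound [4, Theorem 2.4], nor the combination of a singular $Q$ with infeasible iterates.
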